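# Sharp overlap thresholds for the robustness of fuzzy histograms in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines, as the dimension $d$ tends to infinity, how far a fuzzy histogram can be made independent of the position of its partition, when each observation and each evaluation involves at most $w$ cells. The cells may have any shape, provided their diameters are bounded. For $w\sim 2^{d/2}e^{a\sqrt d}$, we prove that the least possible worst-case effect of a shift, in total variation, tends to $\Phi(-2a)$, where $\Phi$ is the standard normal distribution function. For periodic partitions, we prove that the least possible share of the position in the variance term of the Integrated Mean Squared Error (*IMSE*) is $(1+w/w_d)^{-1}+o(1)$, with $w_d\sim\frac{8}{81}\sqrt{6\pi d}\,(3\sqrt3/4)^d$. Both optima are asymptotically attained by voting for the nearest nodes of a suitable lattice.

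*Key words:* Fuzzy histogram; Multivariate density estimation; Anchor position; Rearrangement; Random lattice.

## 1 Introduction

A histogram summarizes observations $X_1,\dots,X_n$ of $\mathbb R^d$ by their counts in cells $A_k$, and estimates the density on each cell by a normalized count:

$$Acc_k=\sum_{i=1}^n \mathbb 1_{A_k}(X_i),\qquad \hat f(x)=\frac{Acc_k}{n|A_k|}\quad (x\in A_k).$$

Nothing in the data says where the cells should be placed, yet moving them changes the estimate. Simonoff and Udina (1997) measure this instability, and Scott (1985) reduces it by averaging over shifts. Another remedy is to let each observation share its vote among overlapping fuzzy cells. The error of the resulting estimator is analysed by Waltman et al. (2005) and Loquin and Strauss (2008), and that of the related binned kernel estimators by Hall and Wand (1996). Loquin and Strauss regard robustness to the choice of partition as the main benefit of the method, and support this by univariate illustrations. Reducing the influence of a grid with few votes is also a design problem in numerical analysis; see Bao et al. (2016) and Barnett (2021). These works study particular membership functions. We know of no published result giving the best robustness that a prescribed overlap allows in high dimension.

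We solve this problem for two criteria. Suppose that an observation votes for at most $w_A$ cells and that an evaluation reads at most $w_B$ cells. When $d$, $w_A$ and $w_B$ tend to infinity, the least possible mean effect of shifting a periodic partition, in total variation and for the worst sample, is

$$\Phi\left(-\sqrt d\;\frac{1-w_A^{-2/d}-w_B^{-2/d}}{2\,(w_Aw_B)^{-1/d}}\right)+o(1).\tag{1}$$

Under a mild growth condition on the overlaps, (1) is also the optimum for the worst shift, among all partitions with cells of bounded diameter. For equal overlaps, the transition from total dependence to independence therefore occurs at $2^{d/2}\approx1.414^d$. For the variance term of the *IMSE* it occurs earlier, near $1.299^d$, and we find its exact profile and asymptotically optimal memberships. By comparison, the usual product of triangular partitions spends $2^d$ votes and asymptotically has no robustness under either criterion.

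Some of the ideas are borrowed. Szarek and Voiculescu (1996) used rearrangement to obtain the exponent $2/d$ for restricted sums of sets. The way we compare a mixture with its mean comes from channel resolvability (Han and Verdú, 1993), and Gaussian transition profiles are familiar in lattice coding (Ingber et al., 2013). The number $3\sqrt3/4$ already appears in the sharp Young inequality (Beckner, 1975).

Section 2 introduces the partitions and the tools, and section 3 the estimator. Total variation is treated in section 4 and the *IMSE* in section 5.

## 2 Preliminary concepts

Throughout, $d\ge2$ and $|S|$ is the volume of $S$. We write $D_v$ for the closed ball of volume $v$ centred at $0$, and $\rho(z)$ for the volume of the centred ball whose boundary contains $z$.

**Definition 1** *A strong fuzzy partition of $\mathbb R^d$ is a countable family $(A_k)$ of fuzzy subsets whose membership functions $\mu_{A_k}:\mathbb R^d\to[0,1]$ are Borel, have positive integrals, and sum to $1$ at every point. Its overlap is the largest number of these functions that are positive at one point. It is uniform if they are the translates of one function by a lattice.*

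Unlike Loquin and Strauss (2008), we do not require a membership function to reach the value $1$. Our lower bounds cover partitions with or without this property.

**Definition 2** *Let $\Lambda$ be a lattice of covolume $1$, whose points are called nodes. For each $x$, rank the nodes by increasing distance from $x$, breaking ties lexicographically. Given weights $p_1\ge\dots\ge p_w>0$ with sum $1$, the nearest-node partition gives $x$ the membership $p_j$ in the cell of its $j$th node, with $p_j=0$ for $j>w$.*

Let $Z_j$ be the set of points for which the node $0$ has rank at most $j$. This is the union of the first $j$ Brillouin zones of $\Lambda$.

**Proposition 1**

*(1) The nearest-node partition is strong and uniform, with overlap $w$. The cell of $0$ has membership $\mu=\sum_j(p_j-p_{j+1})\mathbb 1_{Z_j}$. This function has bounded support and integral $1$, is even almost everywhere, and is nonincreasing along rays from $0$.*

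*(2) If every translate of $D_v$ contains at most $j$ nodes, then $D_v\subset Z_j$. If every translate contains at least $j$ nodes, then $Z_j\subset D_v$.*

*Proof.* The ranking commutes with lattice translations, and each rank is taken once. Hence $\sum_\lambda\mu(x-\lambda)=1$, and integration over a period gives $\int\mu=1$. Away from ties, the ranking also commutes with $x\mapsto-x$. A node $\lambda$ is closer to $x$ than $0$ is when $2\langle x,\lambda\rangle>\|\lambda\|^2$, which gives monotonicity on rays. Point (2) follows by counting the nodes of $x+D_v$, and shows that $Z_j$ is bounded. ∎

Let $U,U'$ be independent and uniform on $D_s,D_t$, and let $c$ be the cosine of their angle. Then $\rho(U)$, $\rho(U')$ and $c$ are independent, the first two are uniform on $[0,s]$ and $[0,t]$, and $\sqrt d\,c$ is asymptotically standard normal. Moreover,

$$\rho(U+U')=\zeta_c(\rho(U),\rho(U')),\qquad \zeta_c(u,v)=\big(u^{2/d}+v^{2/d}+2c(uv)^{1/d}\big)^{d/2}.$$

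We use three known results. In the last two, $\Lambda$ is drawn from the Haar probability measure on lattices of covolume $1$.

**(R)** *Riesz's rearrangement inequality* (Lieb and Loss, 2001, Theorem 3.7). Let $|S|=s$ and $|T|=t$ be finite. Let $g\ge0$ be integrable, with decreasing rearrangement $g^*$ on $(0,\infty)$. Then

$$\int_S\int_T g(y-x)\,dy\,dx\le st\;\mathbb E\,g^*(\rho(U+U'))=\mathbb E\int_0^s\!\!\int_0^t g^*(\zeta_c(u,v))\,dv\,du .$$

**(S)** *Siegel's mean value theorem* (Siegel, 1945). For Borel $F\ge0$, $\mathbb E\sum_{\lambda\in\Lambda\setminus\{0\}}F(\lambda)=\int F$.

**(O)** *Smooth lattice coverings* (Ordentlich et al., 2023). Call a set $C$ *$\eta$-regular* if its number of nodes lies between $(1-\eta)|C|$ and $(1+\eta)|C|$. For fixed $\eta>0$, the probability that all translates of $C$ are $\eta$-regular tends to $1$ as $d\to\infty$, uniformly over convex bodies $C$ with $|C|\ge d^4$.

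## 3 Fuzzy histogram density estimator on a shifted partition

As in Loquin and Strauss (2008), one partition collects the votes and a second one interpolates them.

A *scheme* is a pair $(A_k),(B_k)$ of strong fuzzy partitions with the same indices, such that the sets $\{\mu_{A_k}>0\}\cup\{\mu_{B_k}>0\}$ have uniformly bounded diameters. The bound may depend on the scheme. The overlaps are at most $w_A$ and $w_B$. The scheme is *periodic* if it consists of the translates of finitely many pairs $(A_k,B_k)$ by a lattice. We put

$$b_k=\frac{\mu_{B_k}}{\int\mu_{B_k}},\qquad s_k=|\{\mu_{A_k}>0\}|,\qquad t_k=|\{b_k>0\}|.$$

**Definition 3** *The fuzzy histogram with bin width $h$ and position $\theta\in\mathbb R^d$ is*

$$f_{nh}^\theta(y)=\frac1{nh^d}\sum_k Acc_k^\theta\; b_k(y/h-\theta),\qquad Acc_k^\theta=\sum_{i=1}^n\mu_{A_k}(X_i/h-\theta).$$

For each $x$, the function $K_x(z)=\sum_k\mu_{A_k}(x)\,b_k(x+z)$ is a probability density, and

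$$f_{nh}^\theta(y)=\frac1{nh^d}\sum_{i=1}^nK_{X_i/h-\theta}\Big(\frac{y-X_i}{h}\Big).\tag{2}$$

The estimator thus depends on $\theta$ only through the dependence of $K_x$ on $x$.

## 4 Total variation robustness

Our first criterion is the largest change that a shift of the partition can cause:

$$\Delta=\sup_{X_1,\dots,X_n}\ \sup_{\theta,\theta'}\ \tfrac12\|f^\theta_{nh}-f_{nh}^{\theta'}\|_1 .$$

For a periodic scheme, we define $\bar\Delta\le\Delta$ by replacing the inner supremum with the mean over independent $\theta,\theta'$, uniform on a period. By (2) and the triangle inequality, coincident observations form a worst sample. Hence, for all $n$ and $h$, the numbers $1-\Delta$ and $1-\bar\Delta$ are respectively the infimum and the mean, over $x$ and $x'$, of $\int\min(K_x,K_{x'})$.

The overlaps may vary with $d$, subject to the first or to both of the following conditions.

**Assumption 1** *$d\to\infty$ and $w:=\min(w_A,w_B)\to\infty$.*

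**Assumption 2** *$(\log w)/(\log d)^2\to\infty$.*

Both bounds rest on one normal approximation. Put

$$\alpha=w_A^{-2/d},\qquad\beta=w_B^{-2/d},\qquad \tau=\sqrt d\,\frac{1-\alpha-\beta}{2\sqrt{\alpha\beta}},$$

$$N_c(u,v)=\frac{uv}{\zeta_c(u,v)}=\big(u^{-2/d}+v^{-2/d}+2c(uv)^{-1/d}\big)^{-d/2}.$$

Let $\ell\ge1$ satisfy $\ell^2=o(\min(d,\log w))$. Then, uniformly for $u/w_A$, $v/w_B$ and $M$ in $[e^{-\ell},e^{\ell}]$,

$$\mathbb P\big(N_c(u,v)\ge M\big)=\Phi(\tau)+o(1).\tag{3}$$

Indeed, this event is $\{\sqrt d\,c\le\tau'\}$, with

$$\tau'=(1+o(1))\sqrt d\;\frac{1-\alpha-\beta+O(\ell/d)}{2\sqrt{\alpha\beta}} .$$

By passing to subsequences, we may assume that $d|1-\alpha-\beta|/\ell$ either tends to infinity or is bounded. In the first case, $\tau'\sim\tau$. In the second case, note that $d(1-\alpha)$ and $d(1-\beta)$ are at least $\frac12\min(d,\log w)$. Hence $d\beta/\ell^2$ and $d\alpha/\ell^2$ tend to infinity. One of $\alpha,\beta$ exceeds $1/3$, so $d\alpha\beta/\ell^2\to\infty$ and $\tau'=(1+o(1))\tau+o(1)$. This proves (3).

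### Lower bounding

For $|c|<1$, let $\bar N_c(s,t)$ be the supremum of $N_c$ on $(0,s]\times(0,t]$. Then $\bar N_c(s,t)=\Psi(s^{-1/d},t^{-1/d})^{-d}$, where

$$\Psi(\xi_1,\xi_2)=\min\{(y_1^2+y_2^2+2cy_1y_2)^{1/2}:\ y_1\ge\xi_1,\ y_2\ge\xi_2\}.$$

The function $\Psi$ is convex and nondecreasing, so the set $\{\bar N_c\ge1\}$ is convex. Since $\bar N_c$ is also homogeneous of degree $1$, it is superadditive:

$$\sum_k\bar N_c(s_k,t_k)\le\bar N_c\Big(\sum_ks_k,\sum_kt_k\Big).\tag{4}$$

Next, for every probability density $g$,

$$\int_0^s\!\!\int_0^tg^*(\zeta_c(u,v))\,dv\,du\le8\,\bar N_c(s,t).\tag{5}$$

To see this, consider the region $u\le v$, where

$$\frac{\partial\log N_c}{\partial\log u}=\frac{\partial\log\zeta_c}{\partial\log v}=\frac12+\frac{v^{2/d}-u^{2/d}}{2\zeta_c^{2/d}}\ge\frac12 .$$

Let $r=\min(s,t)$. Increase $u$ to $\min(v,r)$ and, if $v<r$, use homogeneity along the diagonal. This shows that $N_c(u,v)\le(u/r)^{1/2}\bar N_c(s,t)$. For fixed $u$, take $\zeta_c$ as the variable of integration. Since $dv/d\zeta_c\le2N_c/u$ and $\int g^*=1$, the region contributes at most

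$$\int_0^r\frac2u\Big(\frac ur\Big)^{1/2}du\;\bar N_c(s,t)=4\bar N_c(s,t).$$

The region $v\le u$ is treated in the same way, which proves (5).

*One cell.* Drop the index $k$, write $\mu=\mu_{A_k}$ and $m=\int\mu$, and fix $\delta\in(0,1/2]$. Up to a null set, split $\{\mu>0\}$ into sets $S_0,S_1,\dots$ with $|S_i|=s\delta(1+\delta)^{-i-1}$, so that the values of $\mu$ on $S_i$ do not exceed those on $S_{i+1}$. If $\mu^{(i)}=\sup_{S_i}\mu$, then

$$\sum_i\mu^{(i)}|S_i|\le(1+\delta)\sum_i\int_{S_{i+1}}\mu\le(1+\delta)m .$$

Define $T_j$ and $b^{(j)}$ from $b$ in the same way. Applying (R) to $\min(\mu^{(i)}b^{(j)},g)$ on each $S_i\times T_j$ gives

$$\iint\min\big(\mu(x)b(y),g(y-x)\big)\,dy\,dx\le\mathbb E\sum_{i,j}\int_0^{|S_i|}\!\!\int_0^{|T_j|}\min\big(\mu^{(i)}b^{(j)},g^*(\zeta_c(u,v))\big)\,dv\,du .$$

For fixed $c$, we bound the sum in two ways. First, it is at most $(1+\delta)^2m$. Second, the parts where $u<\delta|S_i|$ or $v<\delta|T_j|$ contribute at most $2\delta(1+\delta)^2m$. The remaining rectangles lie in $[0,s]\times[0,t]$. Their sides form geometric sequences, so the number of them covering any point is bounded in terms of $\delta$ alone. By (5), they contribute at most $C_\delta\bar N_c(s,t)$, with $C_\delta$ depending only on $\delta$. Therefore

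$$\iint\min\big(\mu(x)b(y),g(y-x)\big)\,dy\,dx\le5\delta m+\mathbb E\min\big(m,C_\delta\bar N_c(s,t)\big).\tag{6}$$

*All cells.* Let $Q$ be a large cube, and consider the indices for which $\{\mu_{A_k}>0\}$ meets $Q$. The corresponding cells $A_k$ and $B_k$ lie in a cube $Q'$, with $|Q'|/|Q|\to1$ as $Q$ grows. For these indices,

$$\sum m_k\le|Q'|,\qquad\sum s_k\le w_A|Q'|,\qquad\sum t_k\le w_B|Q'| .$$

The map $y\mapsto\min(y,g)$ is subadditive. Summing (6) and using (4), we obtain

$$\int_Q\Big(\int\min(K_x,g)\Big)dx\le|Q'|\Big(5\delta+\mathbb E\min\big(1,C_\delta\bar N_c(w_A,w_B)\big)\Big).$$

Take $g=K_{x'}$ and let $Q$ grow. In every dimension, and for every scheme,

$$1-\Delta\le6\delta+\mathbb P\big(\bar N_c(w_A,w_B)\ge\delta/C_\delta\big).\tag{7}$$

For a periodic scheme, averaging over $x'$ gives the same bound for $1-\bar\Delta$.

*Passage to the limit.* Suppose that Assumption 1 holds and, by symmetry, that $\beta\le\alpha$. If $c\ge-\sqrt{\beta/\alpha}$, the minimum defining $\Psi(\sqrt\alpha,\sqrt\beta)$ is attained at the corner, so that $\bar N_c(w_A,w_B)=N_c(w_A,w_B)$. Along subsequences where $d\beta/\alpha\to\infty$, this has probability tending to $1$. By (3), the right side of (7) is then $6\delta+\Phi(\tau)+o(1)$.

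Along subsequences where $d\beta/\alpha$ is bounded, $d\beta$ and $d\alpha\beta$ are bounded while $d(1-\alpha)\to\infty$. Then $\tau\to+\infty$ and $\Phi(-\tau)\to0$. As $\delta$ is arbitrary, in both cases

$$\Delta\ge\Phi(-\tau)-o(1),\tag{8}$$

and likewise for $\bar\Delta$.

### Upper bounding

Take two nearest-node partitions on the same lattice, with equal weights $1/w_A$ and $1/w_B$. Fix $\eta\in(0,1/3)$ and put $s=w_A/(1+\eta)$, $t=w_B/(1+\eta)$. Let $L(z)$ be the volume of the lens $\mathcal L_z=D_s\cap(z+D_t)$. The sum $W=U+U'$ has density $L/(st)$.

Suppose that the three sets

$$x+D_s,\qquad x+z+D_t,\qquad x+\mathcal L_z\tag{9}$$

are $\eta$-regular. The first two contain at most $w_A$ and $w_B$ nodes. Every node of the third is therefore among the first $w_A$ for $x$ and the first $w_B$ for $x+z$. Hence

$$K_x(z)\ge\frac{(1-\eta)L(z)}{w_Aw_B}\ge(1-3\eta)\frac{L(z)}{st}.\tag{10}$$

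We now bound the probability of a small lens. Let $M\to\infty$ with $(\log M)^2=o(\min(d,\log w))$. Integrating the density of $W$ shows that

$$\mathbb P\big(L(W)<M,\ \rho(W)\le st/M^2\big)\le1/M .$$

If $\rho(W)>st/M^2$, then $N_c(\rho(U),\rho(U'))<M^2$. Also, $\rho(U)\ge s/M$ and $\rho(U')\ge t/M$, except with probability at most $2/M$. Applying (3) conditionally on $\rho(U)$ and $\rho(U')$ gives

$$\mathbb P(L(W)\ge M)\ge\Phi(\tau)-o(1).\tag{11}$$

*Mean effect.* Let $\Lambda$ be random and let $x$ be uniform on a period. For a bounded Borel set $C$, the number of nodes of $x+C$ has mean $|C|$. By (S), its second moment is

$$\mathbb E\sum_\lambda|C\cap(C+\lambda)|=|C|+|C|^2 .$$

By Chebyshev's inequality, $x+C$ fails to be $\eta$-regular with probability at most $1/(\eta^2|C|)$. When $L(z)\ge M$, all the sets (9) have volume at least $M$. Applying (10) at $x$ and at $x'$, we get

$$\mathbb E(1-\bar\Delta)\ge(1-3\eta)\Big(\mathbb P(L(W)\ge M)-\frac6{\eta^2M}\Big).$$

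Let $M\to\infty$ slowly. By (11), some lattice satisfies

$$\bar\Delta\le\Phi(-\tau)+3\eta+o(1).\tag{12}$$

*Worst effect.* Under Assumption 2 we may take $M=d^4$, and $s,t\ge d^4$ for large $d$. Let $\mathcal B$ be the set of $z$ with $L(z)\ge d^4$ for which some translate of $\mathcal L_z$ is not $\eta$-regular. Lenses are convex, so by (O) and Fubini's theorem the mean over $\Lambda$ of $\mathbb P(W\in\mathcal B)$ tends to $0$.

We can therefore choose a lattice for which $\mathbb P(W\in\mathcal B)=o(1)$ and all translates of $D_s$ and $D_t$ are $\eta$-regular. Then (10) holds for every $x$ and every $z\in\{L\ge d^4\}\setminus\mathcal B$. By (11),

$$\Delta\le\Phi(-\tau)+3\eta+o(1).\tag{13}$$

Rotating the partition rotates $\mathcal B$ and leaves $L$ unchanged. Comparing two orientations thus requires discarding two rotated copies of $\mathcal B$, and (13) still holds.

### Conclusion

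Letting $\eta$ tend to $0$ slowly in (12) and (13), and recalling (8), we have proved the following.

**Theorem 2** *Suppose that Assumption 1 holds, and consider schemes with overlaps at most $w_A$ and $w_B$.*

*(1) Uniformly over all schemes, $\Delta\ge\Phi(-\tau)-o(1)$. Uniformly over periodic schemes, $\bar\Delta\ge\Phi(-\tau)-o(1)$.*

*(2) There are lattices whose nearest-node schemes with equal weights satisfy $\bar\Delta=\Phi(-\tau)+o(1)$.*

*(3) If Assumption 2 also holds, there are lattices for which these schemes satisfy $\Delta=\Phi(-\tau)+o(1)$. This remains true if the supremum defining $\Delta$ includes rotations of the partition.*

For $w_A=w_B\sim2^{d/2}e^{a\sqrt d}$ we have $\tau\to2a$, so the optimum tends to $\Phi(-2a)$. Cheap voting must be paid for at evaluation. For instance, with $w_A=d+1$, as in simplicial binning, the optimal $\bar\Delta$ passes from $1$ to $0$ at $w_B^{2/d}\sim d/(2\log d)$.

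## 5 IMSE robustness and optimization

Let the observations now be independent, with a common square integrable density, and fix a periodic scheme. Let $\bar K$ and $V$ be the means over a period of $K_x$ and $\|K_x\|_2^2$.

By (2), the variance term of the *IMSE* of $f_{nh}^\theta$, averaged over $\theta$, is $V/(nh^d)+O(1/n)$. Averaging the estimator itself over $\theta$ gives the kernel estimator with kernel $\bar K$, whose variance term is $\|\bar K\|_2^2/(nh^d)+O(1/n)$. The share of the variance term that is due to the position of the partition is therefore

$$\Sigma=1-\|\bar K\|_2^2/V\in[0,1].$$

Its minimum will be expressed through

$$e_d=\|\mathbb 1_{D_1}*\mathbb 1_{D_1}\|_2^2,\qquad w_d=\frac{64}{81\,e_d},\qquad\kappa=\frac{\sqrt{w_Aw_B}}{w_d}.$$

We first show that, uniformly for volumes $v_1,\dots,v_4$ with bounded ratios,

$$\int(\mathbb 1_{D_{v_1}}*\mathbb 1_{D_{v_2}})(\mathbb 1_{D_{v_3}}*\mathbb 1_{D_{v_4}})\sim\sqrt{\frac{32}{3\pi d}}\Big(\frac{16}{27}\Big)^{d/2}(v_1v_2v_3v_4)^{3/4}.\tag{14}$$

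By scaling, assume that the $\log v_i$ are bounded. Measure lengths in radii of $D_1$, and write $\|z\|^2=4(1-\sigma)$. Let $\sigma$ stay in a compact subset of $(0,1)$. The lens $D_{v_1}\cap(z+D_{v_2})$ consists of two caps. Their common base has squared radius $\sigma+\log(v_1v_2)/d+O(d^{-2})$, and lies at distance $\sqrt{1-\sigma}+O(1/d)$ from each centre. Integrating cross-sections, a cap with base radius $r$ at distance $y$ from the centre has volume asymptotic to $r^{d+1}/(y\sqrt{2\pi d})$. Thus

$$(\mathbb 1_{D_{v_1}}*\mathbb 1_{D_{v_2}})(z)\sim\sqrt{\frac{2\sigma}{\pi d(1-\sigma)}}\;\sigma^{d/2}(v_1v_2)^{1/(2\sigma)} .$$

Since $\rho(z)=(4(1-\sigma))^{d/2}$, the integrand of (14) with respect to $\sigma$ is asymptotic to

$$\frac{\sigma}{\pi(1-\sigma)^2}\,\big(4\sigma^2(1-\sigma)\big)^{d/2}(v_1v_2v_3v_4)^{1/(2\sigma)} .$$

For every $z$, the parallelogram law places the lens in a ball of squared radius $\sigma+O(1/d)$. Hence values of $\sigma$ away from $2/3$ give an exponentially smaller contribution. At $2/3$, the second derivative of $\log(\sigma^2(1-\sigma))$ is $-27/2$, and Laplace's method gives (14). In particular,

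$$w_d\sim\frac8{81}\sqrt{6\pi d}\,\Big(\frac{3\sqrt3}4\Big)^d.\tag{15}$$

### Lower bounding

Write $(\mu\star b)(z)=\int\mu(x)b(x+z)\,dx$, and let a hat denote the Fourier transform with kernel $e^{-2\pi i\langle x,\xi\rangle}$. By (R) and the Cauchy–Schwarz inequality,

$$\|\widehat{\mathbb 1_S}\|_4^4=\|\mathbb 1_S\star\mathbb 1_S\|_2^2\le e_d|S|^3.$$

Let $\mu,b\ge0$ be square integrable and vanish outside sets of volumes $s,t$. Writing $\mu$ as an integral of indicators of its level sets, we get

$$\|\hat\mu\|_4\le e_d^{1/4}\int_0^\infty|\{\mu>y\}|^{3/4}dy=\frac34e_d^{1/4}\int_0^s\mu^*(u)u^{-1/4}du\le\Big(\frac{s}{w_d}\Big)^{1/4}\|\mu\|_2 .$$

Put $G=\mu\star b$, $H=\mu^2\star b^2$ and $\kappa_0=\sqrt{st}/w_d$. Since $\|G\|_2\le\|\hat\mu\|_4\|\hat b\|_4$,

$$\|G\|_2^2\le\kappa_0\|\mu\|_2^2\|b\|_2^2=\kappa_0\int H.\tag{16}$$

*One cell.* To reach the exact profile, we must separate the region carrying $G^2$ from the region carrying the useful part of $H$. We claim that, for each $\varepsilon>0$ and all $d\ge d_0(\varepsilon)$, there is a set $\Omega$ such that

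$$\|G\mathbb 1_{\Omega^c}\|_2\le\varepsilon\Big(\kappa_0\int H\Big)^{1/2},\qquad\|G\|_2\le\Big(\kappa_0\int_{\Omega^c}H\Big)^{1/2}+\varepsilon\Big(\kappa_0\int H\Big)^{1/2}.\tag{17}$$

Normalize $\|\mu\|_2=\|b\|_2=1$ and let $R=9/\varepsilon^2$. Define $G_1,H_1$ as above from the truncations $\min(\mu,R/\sqrt s)$ and $\min(b,R/\sqrt t)$. The parts removed vanish outside sets of volumes $s/R^2$ and $t/R^2$. By (16),

$$\|G-G_1\|_2\le2\sqrt{\kappa_0/R}.$$

Let $S,T$ be sets of volumes $s,t$ carrying $\mu,b$. Put $L=\mathbb 1_S\star\mathbb 1_T$ and $\Omega=\{L>\kappa_0/R^5\}$. We have

$$\int L=st,\qquad G_1\le\frac{R^2L}{\sqrt{st}},\qquad H_1\le\frac{R^4L}{st}.$$

Hence $\int_{\Omega^c}G_1^2\le\kappa_0/R$, which gives the first part of (17).

By Markov's inequality, $|\Omega|\le R^5w_d\sqrt{st}$. Apply (R) to $g=\mathbb 1_\Omega$, and use $\zeta_c(u,v)\ge(2+2c)^{d/2}\sqrt{uv}$. With $\xi,\xi'$ uniform on $[0,1]$, and $\xi,\xi',c$ independent,

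$$\int_\Omega H_1\le R^4\,\mathbb P\Big((2+2c)^{d/2}\sqrt{\xi\xi'}\le R^5w_d\Big).$$

The right side depends only on $R$ and $d$. It tends to $0$, because $c\to0$ in probability and $w_d^{2/d}\to27/16<2$. For large $d$ it is at most $1/R$, and (16) yields

$$\|G_1\|_2^2\le\kappa_0\int H_1\le\kappa_0\Big(\int_{\Omega^c}H+\frac1R\Big).$$

This gives the second part of (17).

*All cells.* Define $G_k,H_k,\kappa_k,\Omega_k$ from $\mu_{A_k}$ and $b_k$, with the same $\Omega_k$ for all lattice translates of a cell. Let $\sum'$ denote the sum over the cells of one period, divided by the volume of the period. Then $\bar K=\sum'G_k$. Since $\sum's_k\le w_A$ and $\sum't_k\le w_B$, we also have $\sum'\kappa_k\le\kappa$.

Dropping the nonnegative cross terms in $K_x(z)^2$ gives $\sum'\int H_k\le V$. By (16) and the Cauchy–Schwarz inequality, in every dimension,

$$\Sigma\ge1-\kappa.\tag{18}$$

For a finer bound, fix $z$ and split $K_x(z)$ into the terms with $z\in\Omega_k$ and the others. Drop the product of the two parts. Apply Jensen's inequality in $x$ to the square of the first part, and drop the cross terms in the square of the second. Integration in $z$ gives

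$$V\ge V_1+V_2,\qquad V_1=\Big\|{\sum}'G_k\mathbb 1_{\Omega_k}\Big\|_2^2,\qquad V_2={\sum}'\int_{\Omega_k^c}H_k .$$

Summing each inequality of (17) over the cells, and using the Cauchy–Schwarz inequality again, we find

$$\|\bar K\|_2\le\min\big(\sqrt{V_1},\sqrt{\kappa V_2}\big)+\varepsilon\sqrt{\kappa V}.$$

Since $\min(V_1,\kappa V_2)\le\frac{\kappa}{1+\kappa}(V_1+V_2)$, it follows that

$$\sqrt{1-\Sigma}\le\sqrt{\frac{\kappa}{1+\kappa}}+\varepsilon\sqrt\kappa .$$

Use this when $\kappa\le1/\varepsilon$, and use $\Sigma\ge0$ otherwise. As $\varepsilon$ is arbitrary, uniformly over periodic schemes and overlaps,

$$\Sigma\ge\frac1{1+\kappa}-o(1).\tag{19}$$

### Upper bounding

Let $w_A=w_B=w$. If $w<d^5$, then $\kappa=o(1)$ and the bound $\Sigma\le1$ already matches (19). Assume therefore that $w\ge d^5$.

Equality in the Cauchy–Schwarz step before (16) requires $\mu^*(u)\propto u^{-1/4}$. Accordingly, fix $\delta,\eta\in(0,1/2)$, and take for both partitions the nearest-node partition with weights

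$$p_j\propto\max(j,j_0)^{-1/4}\quad(1\le j\le w),\qquad j_0=\lceil\delta w\rceil.\tag{20}$$

If $\mu$ is its membership function, then $\bar K=\mu\star\mu$. Expanding the square in the definition of $V$ gives $V=\sum_{\lambda\in\Lambda}\bar K(\lambda)^2$.

We compare $\mu$ with the radial function $\mu_0=\sum_{j=j_0}^w(p_j-p_{j+1})\mathbb 1_{D_j}$. By (14), summation by parts and Riemann sums,

$$q:=\frac{\|\mu_0*\mu_0\|_2^2}{\|\mu_0\|_2^4}\sim e_d\,\frac{\big(\sum_j(p_j-p_{j+1})j^{3/4}\big)^4}{\big(\sum_jp_j^2\big)^2}\sim e_d\,w\,\frac{(3-\sqrt\delta)^4}{16(2-\sqrt\delta)^2}.\tag{21}$$

The last expression, divided by $\kappa=\frac{81}{64}e_dw$, tends to $1$ as $\delta\to0$.

Let $\mu_\pm$ be obtained from $\mu_0$ by replacing each $D_j$ with $D_{(1\pm\eta)j}$. Apply (O), with tolerance $\eta/4$, to balls whose volumes form a geometric sequence of ratio $1+\eta/4$ covering $[\delta w/2,2w]$. Their number does not depend on $d$. By Proposition 1, with probability tending to $1$,

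$$D_{(1-\eta)j}\subset Z_j\subset D_{(1+\eta)j}\qquad(j_0\le j\le w),$$

and then $\mu_-\le\mu\le\mu_+$. On the other hand, (S) gives

$$\mathbb E\sum_{\lambda\in\Lambda}(\mu_+*\mu_+)(\lambda)^2=\|\mu_+\|_2^4+\|\mu_+*\mu_+\|_2^2\le(1+\eta)^3(1+q)\|\mu_0\|_2^4 .$$

Conditioning on the preceding event multiplies this expectation by at most $1+o(1)$. Some lattice therefore satisfies both

$$V\le(1+o(1))(1+\eta)^3(1+q)\|\mu_0\|_2^4\qquad\text{and}\qquad\|\bar K\|_2^2\ge(1-\eta)^3q\,\|\mu_0\|_2^4 .$$

Letting $\delta$ and $\eta$ tend to $0$ slowly, and using (21), we obtain

$$\Sigma\le\frac1{1+\kappa}+o(1).\tag{22}$$

### Conclusion

Bounds (18), (19) and (22) establish the second result.

**Theorem 3** *Every periodic scheme satisfies $\Sigma\ge1-\sqrt{w_Aw_B}/w_d$. As $d\to\infty$, uniformly over integers $w\ge1$,*

$$\inf\Sigma=\frac1{1+w/w_d}+o(1),\qquad w_d\sim\frac8{81}\sqrt{6\pi d}\,\Big(\frac{3\sqrt3}4\Big)^d,$$

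*where the infimum is over all periodic schemes with $\sqrt{w_Aw_B}\le w$. It is asymptotically attained by using the same nearest-node partition twice, on a suitable lattice, with the weights (20) and with $\delta\to0$ sufficiently slowly.*

Table 1 compares the optimal schemes with the products of the crisp and triangular partitions of Loquin and Strauss (2008). The quantity $1-\Sigma$ multiplies over coordinates. In one dimension, $(\|\bar K\|_2^2,V)$ equals $(2/3,1)$ in the crisp case and $(151/315,1/2)$ in the triangular case. In both cases $K_0\ne K_{1/2}$, so the $d$-fold products of these two densities become mutually singular and $\Delta\to1$.

## 6 Conclusion

We have found the asymptotically exact trade-off between the overlap of a high-dimensional fuzzy histogram and its dependence on the position of the partition. With equal overlaps, the threshold is $2^{d/2}$ in total variation and $w_d$ for the variance term of the *IMSE*. Irregular cells bring no asymptotic gain over a uniform nearest-node partition.

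Bounds (7) and (18) hold in every dimension $d\ge2$, but optimality is proved only as $d\to\infty$, and Theorem 3 does not concern the bias. The lattices are obtained by averaging, and we have no explicit construction of them.

## References

Bao, Y., Kaye, J., Peskin, C. S., 2016. A Gaussian-like immersed-boundary kernel with three continuous derivatives and improved translational invariance. *Journal of Computational Physics* 316, 139–144.

Barnett, A. H., 2021. Aliasing error of the $\exp(\beta\sqrt{1-z^2})$ kernel in the nonuniform fast Fourier transform. *Applied and Computational Harmonic Analysis* 51, 1–16.

Beckner, W., 1975. Inequalities in Fourier analysis. *Annals of Mathematics* 102, 159–182.

Hall, P., Wand, M. P., 1996. On the accuracy of binned kernel density estimators. *Journal of Multivariate Analysis* 56, 165–184.

Han, T. S., Verdú, S., 1993. Approximation theory of output statistics. *IEEE Transactions on Information Theory* 39, 752–772.

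Ingber, A., Zamir, R., Feder, M., 2013. Finite-dimensional infinite constellations. *IEEE Transactions on Information Theory* 59, 1630–1656.

Lieb, E. H., Loss, M., 2001. *Analysis*, 2nd edition. American Mathematical Society.

Loquin, K., Strauss, O., 2008. Histogram density estimators based upon a fuzzy partition. *Statistics and Probability Letters* 78 (13), 1863–1868.

Ordentlich, O., Regev, O., Weiss, B., 2023. Bounds on the density of smooth lattice coverings. arXiv:2311.04644.

Scott, D. W., 1985. Averaged shifted histograms: effective nonparametric density estimators in several dimensions. *Annals of Statistics* 13, 1024–1040.

Siegel, C. L., 1945. A mean value theorem in geometry of numbers. *Annals of Mathematics* 46, 340–347.

Simonoff, J. S., Udina, F., 1997. Measuring the stability of histogram appearance when the anchor position is changed. *Computational Statistics and Data Analysis* 23, 335–353.

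Szarek, S. J., Voiculescu, D., 1996. Volumes of restricted Minkowski sums and the free analogue of the entropy power inequality. *Communications in Mathematical Physics* 178, 563–570.

Waltman, L., Kaymak, U., van den Berg, J., 2005. Fuzzy histograms: a statistical analysis. In: *EUSFLAT-LFA 2005*, Barcelona, pp. 605–610.

**Table 1**

Dependence on the position of the partition as $d\to\infty$, with $w_A=w_B=w$ and with $\kappa>0$ and $a$ fixed

| | Crisp cubes | Product of triangles | Best possible | Best possible |
|---|---|---|---|---|
| $w$ | $1$ | $2^d$ | $\sim\kappa\,w_d$ | $\sim2^{d/2}e^{a\sqrt d}$ |
| $\Delta$ | $1$ | $\to1$ | $\to1$ | $\to\Phi(-2a)$ |
| $\Sigma$ | $1-(2/3)^d$ | $1-(302/315)^d$ | $\to1/(1+\kappa)$ | $\to0$ |
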